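# Robust Adaptive MPC for Uncertain Linear Systems – Learning the Min-Max Cost of the Best Robustly Safe Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained linear systems with $p$ unknown constant parameters and bounded adversarial disturbances that repeat a control task. Petrenz, Köhler and Borrelli bound the average cost of a learning model predictive control (MPC) scheme for such systems by a constant that is fixed before any data are collected. Assuming that the robust problem is strictly feasible, we construct a different scheme that retains recursive feasibility and constraint satisfaction. Its bound is the optimal worst-case average cost among all controllers that know the true parameters and are robustly safe for the estimated parameter set. No excitation is required. For tasks of fixed duration, the cumulative excess over the corresponding optimum after $H$ iterations is polylogarithmic for $p\le3$ and $\tilde O(H^{(p-3)/(p-1)})$ for $p>3$. No deterministic controller achieves a smaller exponent on all systems. Each time step requires one convex quadratic program, but the computational effort grows exponentially with the dimensions.

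## I. INTRODUCTION

Model predictive control enforces state and input constraints by optimizing predicted trajectories. When a task is repeated, the recorded data can improve both the model and the terminal ingredients. This paper asks what performance such learning can guarantee when nothing is known about the disturbances except a bound.

Robust adaptive MPC combines tubes with set-membership estimation [2], [3]. Recent work removes the need for a common stabilizing gain [4], or bounds the cumulative error by a multiple of the disturbance energy under soft state constraints [5]. These results concern safety, stability and gains rather than the optimal worst-case cost.

For iterative tasks, learning MPC builds a convex terminal cost from stored states [6], and [7] extends it to additive disturbances. The scheme in [8] converges to the solution for a known model, under a richness condition on stochastic noise. Our starting point is the work of Petrenz, Köhler and Borrelli [1], which joins [3] and [6]. Its main theorem gives recursive feasibility, constraint satisfaction and an average cost of at most a constant $\ell_{\max,s}$. This constant depends only on the prior parameter set, and a fixed linear terminal feedback already meets it.

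The goal of matching the worst-case performance for a known plant goes back at least to Sokolov [9], who obtains suboptimality results of this kind for integral criteria. The idea of selecting unfalsified models by their optimal control cost also comes from his work. Consistent model chasing gives mistake bounds [10] and the exact minimax peak of a scalar system [11]. Regret against a guaranteed value is studied for bandits in [12]. To our knowledge, neither the result under hard constraints nor the optimal rate proved below was available.

The contributions are the following. The first two assume strict robust feasibility.

- We replace $\ell_{\max,s}$ by the min-max average cost of the best robustly safe controller that knows the true parameters, and give a finite-time bound (Theorem 1).
- For tasks of fixed duration, we bound the cumulative excess cost over iterations (Theorem 2). The exponent is optimal among deterministic controllers (Theorem 3).
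- In the setting of [1], the new bound is at most quadratic in the disturbance size, whereas $\ell_{\max,s}$ is linear. For small disturbances it equals the optimum over all constraint-satisfying controllers that know the parameters (Proposition 2). In general that optimum is unattainable.

The scheme is far more expensive than the one in [1]. Its purpose is to establish which guarantees are possible.

Section II states the problem, Section III the scheme and Section IV its guarantees. Section V gives examples and lower bounds, and Section VI concludes. The main proofs are in the appendix.

*Notation:* $\|\cdot\|$ is the maximum norm, $\mathbb B$ its unit ball, and $\oplus$ the Minkowski sum. The oscillation of a function is $\operatorname{osc}F=\sup F-\inf F$. The symbol $\tilde O$ hides logarithmic factors. We set $q=\max\{p,3\}$ and $b=(q-1)/2\ge1$.

## II. PROBLEM STATEMENT

Consider
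$$x_{t+1}=f_{\theta^*}(x_t,u_t)+d_t,\qquad f_\theta(x,u)=A_\theta x+B_\theta u,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, arbitrary $d_t\in\mathbb D$, and constraints $(x_t,u_t)\in\mathcal Z$. The stage cost $\ell$ is a positive definite quadratic form, scaled so that $\ell\le1$ on $\mathcal Z$. Every iteration starts at $x_s$. Iterations have either infinite duration, as in [1], or a fixed duration $N$.

**Assumption 1.** The sets $\mathcal Z$ and $\mathbb D$ are compact polytopes, $A_\theta$ and $B_\theta$ are affine in $\theta\in\mathbb R^p$, and $\theta^*$ lies in a known hypercube $\Theta_0$.

For $r\ge0$, define
$$\mathcal Z(\mathcal X,\Theta,r)=\{z\in\mathcal Z:\ f_\theta(z)\oplus\mathbb D\oplus r\mathbb B\subseteq\mathcal X\ \ \forall\theta\in\Theta\}.$$
A set $\mathcal X$ is *$(\Theta,r)$-invariant* if every $x\in\mathcal X$ has an input with $(x,u)\in\mathcal Z(\mathcal X,\Theta,r)$. Unions and closed convex hulls preserve this property. Hence there is a largest such set $\mathcal C(\Theta,r)$, and it is compact and convex.

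**Assumption 2.** For a known $\sigma>0$, we have $x_s\in\Omega:=\mathcal C(\Theta_0,\sigma)$.

In words, the task remains robustly feasible for a slightly larger disturbance set.

**Remark 1.** The assumptions of [1] provide a gain $K$, a polytope $\mathcal P$ with the origin in its interior, and $\rho<1$ such that $f_\theta(x,Kx)\in\rho\mathcal P$ for $x\in\mathcal P$ and $\theta\in\Theta_0$. With $\mathbb D\subseteq\bar d\mathcal P$, they also provide a feasible tube $x_k^0\oplus s_k^0\mathcal P$ from $x_s$ to $s_{\rm st}\mathcal P$, where $s_{\rm st}=\bar d/(1-\rho)$. The bound of [1] is $\ell_{\max,s}=L_{\rm cost}s_{\rm st}$, where $L_{\rm cost}$ is a Lipschitz constant of the cost.

If this tube satisfies the constraints strictly, we can increase every $s_k^0$ by a small $e>0$. The union of the enlarged cross-sections is $(\Theta_0,\sigma)$-invariant whenever $\sigma\mathbb B\subseteq(1-\rho)e\mathcal P$. Assumption 2 therefore adds only strictness, and it does not require $K$ or $\mathcal P$.

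We now define the benchmark. Let $\theta^*\in\Theta\subseteq\Theta_0$. A deterministic causal controller, which may depend on $\theta^*$, is *$\Theta$-safe* if it keeps
$$(x_t,u_t)\in\mathcal Z(\mathcal C(\Theta,0),\Theta,0)$$
on the true system for all times and disturbances. This class contains every feasible policy of the conceptual problem in [1, Sec. II] with parameter set $\Theta$, because the union of its tube cross-sections is invariant. For $\Theta=\{\theta^*\}$, it consists of all controllers that satisfy the constraints. Taking infima over $\Theta$-safe controllers $\pi$, set
$$\ell^\star(\Theta)=\inf_{x_0,\pi}\ \sup_d\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x_t,u_t),$$
$$J_N^\star(\Theta)=\inf_{\pi}\ \sup_d\ \sum_{t=0}^{N-1}\ell(x_t,u_t)\qquad(x_0=x_s).$$
Both costs are evaluated at $\theta^*$. The set $\Theta$ enters only through safety, so neither cost increases when $\Theta$ shrinks.

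## III. ROBUST ADAPTIVE LEARNING MPC

The scheme runs in epochs $j=0,1,\dots$ with accuracies $\varepsilon_j=2^{-j}\varepsilon_0$. Choose $L\ge1$ such that $\|f_\theta(z)-f_{\theta'}(z)\|\le L\|\theta-\theta'\|$ on $\mathcal Z$, and let $\varepsilon_0=\min\{1/3,\sigma/(3L)\}$. An epoch with accuracy $\varepsilon$ consists of $\lceil\varepsilon^{-b}\rceil$ *blocks* of $N$ steps.

- For infinite duration, the blocks are consecutive pieces of one iteration, and $N=\lceil1/\varepsilon\rceil$. The epoch counter restarts in each iteration.
- For fixed duration, each block is one iteration, and we replace $\varepsilon_0$ by $\min\{\varepsilon_0,1/N\}$.

In both cases $N\varepsilon\le2$. The rest of this section describes one epoch.

### A. Set-membership estimation

We allow any estimator that produces nested hypercubes in $\Theta_0$ containing $\theta^*$, such as [3, Alg. 1]. Their intersection is denoted by $\Theta_\infty$ and need not be a point. Let $\Theta$ be the hypercube at the start of the epoch, and put $\hat\Theta=\Theta\oplus\varepsilon\mathbb B$. By the choice of $L$, any parameter sets with $\Theta''\subseteq\Theta'\oplus\eta\mathbb B$ satisfy
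$$\mathcal Z(\mathcal X,\Theta',r+L\eta)\subseteq\mathcal Z(\mathcal X,\Theta'',r).\tag{1}$$

After a block, let $\Delta$ be the set of all $\theta$ with $x_{t+1}-f_\theta(x_t,u_t)\in\mathbb D$ throughout that block. It is closed and convex and contains $\theta^*$. The *misfit* of $\theta\in\hat\Theta$ is
$$\tau(\theta)=\min\{\tau\in[0,1]:\ ((1-\tau)\theta\oplus\tau\hat\Theta)\cap\Delta\ne\emptyset\}.$$
The sets $(1-\tau)\theta\oplus\tau\hat\Theta$ grow with $\tau$, so the sublevel sets of the misfit are compact and convex. The candidate models are initially $\mathcal G=\hat\Theta\cap\varepsilon^2\mathbb Z^p$.

### B. Terminal set

Let $\mathcal O_0$ be the projection of $\mathcal Z$ onto the states, and let $\mathcal O_{i+1}$ be the projection of $\mathcal Z(\mathcal O_i,\Theta,3L\varepsilon)$. These polytopes decrease and contain $\mathcal C(\Theta,3L\varepsilon)\supseteq\Omega$, so they converge in Hausdorff distance. Following the finite termination argument of [13], stop when $\mathcal O_i\subseteq\mathcal O_{i+1}\oplus L\varepsilon\mathbb B$ and set $\mathcal X=\mathcal O_{i+1}$.

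Cancelling the summand $L\varepsilon\mathbb B$, which is valid for compact convex sets, gives
$$\mathcal X\text{ is }(\Theta,2L\varepsilon)\text{-invariant},\qquad \mathcal X\supseteq\mathcal C(\Theta,3L\varepsilon)\supseteq\Omega.\tag{2}$$
The *admissible* pairs are those in $\hat{\mathcal Z}=\mathcal Z(\mathcal X,\hat\Theta,L\varepsilon)$. By (1), every $x\in\mathcal X$ has an admissible input.

### C. Terminal cost and MPC scheme

We use the convex interpolation of [6], [1] on the sample set $\mathcal{SS}=\mathcal X\cap L\varepsilon^2\mathbb Z^n$, with values obtained by min-max value iteration. For $\theta\in\mathcal G$, set $W_0^\theta=0$ and
$$Q_k^\theta(y)=\min\Big\{\sum_{z\in\mathcal{SS}}\lambda_zW_k^\theta(z):\ \lambda\ge0,\ \sum_z\lambda_z=1,\ \sum_z\lambda_zz=y\Big\},$$
$$W_{k+1}^\theta(x)=\min_{u:\,(x,u)\in\hat{\mathcal Z}}\Big[\ell(x,u)+\max_{d\in\mathbb D}Q_k^\theta(f_\theta(x,u)+d)\Big].\tag{3}$$
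Every successor $y$ in (3) satisfies $y\oplus L\varepsilon\mathbb B\subseteq\mathcal X$. The corners of its lattice cell are therefore samples, and $Q_k^\theta(y)$ is finite. The maximum is attained at a vertex of $\mathbb D$, so (3) is a convex quadratic program. Moreover, $W_k^\theta$ is convex on $\mathcal X$, and $0\le W_k^\theta\le k$.

To *run a block with model $\theta$* means to apply, at step $k=0,\dots,N-1$ of the block, the minimizing input for $W_{N-k}^\theta$ at the measured state. The *score* of the model is $g(\theta)=W_N^\theta(x_s)/N\in[0,1]$.

### D. Model selection

We want a model with a low score whose failure would eliminate many other such models. Ordinary centerpoints do not suffice: the score is not convex, so the chosen point must belong to the given set.

**Lemma 1.** There is $c_p\in(0,1)$, depending only on $p$, such that every nonempty finite set $S\subset\hat\Theta$ contains a point $s$ with the following property. For all $\tau\in(0,1]$, every closed half-space containing $(1-\tau)s\oplus\tau\hat\Theta$ contains at least $c_p\tau^{(p-1)/2}|S|$ points of $S$.

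We call such a point *central*. Centerpoints restricted to a prescribed set are studied in [14]. The proof in Appendix B uses the projection onto a surrounding sphere known from polytope approximation [15].

### E. Offline and online algorithms

**Algorithm 1 (before an epoch).** Freeze $\Theta$. Compute $\mathcal X$, the sample values in (3), and the scores.

**Algorithm 2 (during an epoch).** Set $\gamma=0$, $\delta=1$ and $M=\lceil\varepsilon^{1-b}\ln^2(1/\varepsilon)\rceil$. Repeat the following *phase*, stopping as soon as the epoch has used all its blocks.

1. While $S=\{\theta\in\mathcal G:g(\theta)\le\gamma+\delta\}$ is nonempty and the phase has run fewer than $M/\delta$ blocks:
   - run a block with a central point of $S$;
   - delete from $\mathcal G$ every $\theta$ with $\tau(\theta)>\varepsilon$.
2. If $S$ is empty, the phase is *exhausted*: set $\gamma\leftarrow\gamma+\delta$ and then $\delta\leftarrow2\delta$. Otherwise it is *completed*: set $\delta\leftarrow\delta/2$.

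The search over $\gamma$ is similar in spirit to the search for an unknown valuation in posted pricing [16].

## IV. THEORETICAL ANALYSIS

In Proposition 1 and Theorems 1 and 2, $C$ denotes constants depending only on $p$, $L$, $\sigma$, the diameters of $\mathcal Z$ and $\Theta_0$, and the duration if it is fixed. We first analyze a single epoch.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let the epoch start in $\mathcal X$. Then (3) is feasible at every step, the constraints hold, and the state remains in $\mathcal X$. Let $a_i$ be the average stage cost of block $i$. Put $a^\star=\ell^\star(\Theta)$ for infinite duration and $a^\star=J_N^\star(\Theta)/N$ for fixed duration. For every $I\le\lceil\varepsilon^{-b}\rceil$,
$$\sum_{i=1}^{I}(a_i-a^\star)\le C\varepsilon^{1-b}\ln^3(1/\varepsilon).\tag{4}$$

*Proof.* See Appendix C. ∎

Write $\Theta_{[t]}$ and $\Theta_{[h]}$ for the frozen hypercube in use at time $t$ and in iteration $h$, respectively.

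**Theorem 1 (infinite duration).** Let Assumptions 1 and 2 hold. In every iteration and for every disturbance sequence, Problem (3) is feasible and $(x_t,u_t)\in\mathcal Z$ at all times. For all $T\ge2$,
$$\sum_{t=0}^{T-1}\big(\ell(x_t,u_t)-\ell^\star(\Theta_{[t]})\big)\le C\,T^{1-\frac2{q+1}}\ln^3T.\tag{5}$$
Moreover,
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x_t,u_t)\le\ell^\star(\Theta_\infty)\le\ell^\star(\Theta_0).\tag{6}$$

**Theorem 2 (fixed duration).** Let Assumptions 1 and 2 hold. For all disturbances, Problem (3) is always feasible and the constraints hold. The total costs $J^h$ of the iterations satisfy, for all $H\ge2$,
$$\sum_{h=1}^H\big(J^h-J_N^\star(\Theta_{[h]})\big)\le C\,H^{1-\frac2{q-1}}\ln^4H.\tag{7}$$
Moreover, $\limsup_{H\to\infty}\frac1H\sum_{h=1}^HJ^h\le J_N^\star(\Theta_\infty)$.

*Proof.* Both theorems are proved in Appendix D. ∎

If the hypercube is never updated, the scheme is itself $\Theta_0$-safe. Its worst-case average cost then equals $\ell^\star(\Theta_0)$, so one controller is optimal in this class for every $\theta^*$ simultaneously.

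For (6), it suffices that $\Omega$ can be reached robustly in finitely many steps. One steers there first and then treats the state reached as $x_s$. In the setting of [1], strictness is thus needed only for the steady-state tube.

The next result compares (6) with the bound of [1].

**Proposition 2.** Let the assumptions of [1] hold, with the notation of Remark 1.

(a) We have $\ell^\star(\Theta_0)\le s_{\rm st}^2\max_{x\in\mathcal P}\ell(x,Kx)\le\ell_{\max,s}$.

(b) There is $\bar d_0>0$, independent of $\mathbb D$ and $\theta^*$, such that $\ell^\star(\Theta_0)=\ell^\star(\{\theta^*\})$ whenever $\bar d\le\bar d_0$.

*Proof.* See Appendix E. ∎

## V. EXAMPLES AND LOWER BOUNDS

The costs in this section are left unscaled. Consider
$$x^+=-\theta^\top u+d,\quad \mathbb D=[-1,3],\quad\Theta_0=\mathbb B,\quad\ell=x^2+2\|u\|_2^2,\quad x_s=0.\tag{8}$$
The constraints are $|x|\le4+2\sqrt p$ and $u\in\mathbb U$, where the polytope $\mathbb U\subset\mathbb R^p$ lies between the Euclidean balls of radii 1 and 2 about the origin. Assumptions 1 and 2 hold with $\sigma=1$, and all inputs in $\mathbb U$ are safe. If $\|\theta^*\|_2=1$, the input $u\equiv\theta^*$ gives $|x^+|\le2$. Taking the last input of a finite task to be zero, we get
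$$\ell^\star(\Theta_0)\le6,\qquad J_N^\star(\Theta_0)\le6(N-1).\tag{9}$$

*The scheme of [1] does not satisfy (6).* Take $K=0$ and a horizon of at least 2. Its first input leaves the nominal prediction unchanged, and only increases the input cost and the first tube cross-section. The scheme therefore applies $u\equiv0$, learns nothing, and has average cost 9 for $d\equiv3$.

*Robust safety cannot be dropped from the benchmark.* Take $p=1$ and $\theta^*=1$, and tighten the state constraint to $|x|\le7/2$. Assumption 2 holds with $\sigma=1/2$. The response $x^+=3-|u|$ is consistent with every $\theta\in\Theta_0$. Against it, a controller that satisfies the constraints for all parameters and disturbances must keep $|u|\le1/2$. Its average cost is at least $27/4$, since
$$(3-r)^2+2r^2=6+3(r-1)^2.\tag{10}$$
In contrast, $\ell^\star(\{\theta^*\})\le6$.

Finally, the dependence of the rates on $p$ is unavoidable.

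**Theorem 3.** Let $p\ge3$. Consider any deterministic causal controller that satisfies the constraints and is not given $\theta^*$.

(a) For system (8), every $N\ge2$ and every $H\ge1$, there are a parameter and disturbances such that
$$\sum_{h=1}^H\big(J^h-J_N^\star(\Theta_0)\big)\ge cH^{1-\frac2{p-1}}.$$

(b) For a fixed system with $2p+1$ states that satisfies Assumptions 1 and 2, and every $T\ge2$, there are a parameter and disturbances such that
$$\sum_{t=0}^{T-1}\big(\ell(x_t,u_t)-\ell^\star(\Theta_0)\big)\ge cT^{1-\frac2p}-6-p.$$

Here $c>0$ depends only on $p$ and, in (a), on $N$.

*Proof.* See Appendix F. ∎

## VI. CONCLUSION

Under strict robust feasibility, an adaptive MPC scheme can match the worst-case cost of the best robustly safe controller that knows the parameters, without excitation. For tasks of fixed duration, our rate is optimal among deterministic controllers up to logarithmic factors. Two questions remain open. For a single infinite run with $p\ge3$, we locate the best decay exponent of the average excess cost only between $2/(p+1)$ and $2/p$. We also do not know whether these guarantees are possible at a computational cost comparable to that of [1].

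## APPENDIX

### A. Computational complexity

We have $|\mathcal{SS}|=O(\varepsilon^{-2n})$ and $|\mathcal G|=O(\varepsilon^{-2p})$. If $\mathbb D$ has $v$ vertices, Problem (3) has $m+1+v|\mathcal{SS}|$ variables. Algorithm 1 solves $O(N|\mathcal G||\mathcal{SS}|)$ such programs. We do not bound the number of facets of $\mathcal X$.

Centrality can be tested with finitely many linear programs. For nonempty $S'\subseteq S$, compute the least $\tau$ for which $(1-\tau)s\oplus\tau\hat\Theta$ meets $\operatorname{conv}S'$. By separation, $s$ is central exactly when $|S\setminus S'|\ge c_p\tau^{(p-1)/2}|S|$ for all $S'$ with $\tau>0$.

### B. Proof of Lemma 1

We use two classical facts [17]. First, there is a centerpoint $o\in\operatorname{conv}S$: every closed half-space containing $o$ contains at least $|S|/(p+1)$ points of $S$. Second, by John's lemma, every convex body in $\mathbb R^p$ has an affine image between the Euclidean balls of radii 1 and $p$ about the origin.

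Let $a=(p-1)/2$, and let $\mu$ be the uniform distribution on $S$. Choose $c_p\in(0,1/(p+1)]$ so that, for $0<\psi\le1$, a Euclidean ball of radius $\sqrt\psi$ centered on the sphere of radius $p+1$ covers at least a fraction $c_p\psi^a$ of that sphere.

Suppose that no point is central. Then each $s\in S$ has a number $\tau_s\in(0,1]$ and a half-space
$$U_s=\{\theta:v_s^\top\theta\ge\beta_s\}\supseteq(1-\tau_s)s\oplus\tau_s\hat\Theta,\qquad\mu(U_s)<c_p\tau_s^a.$$
We have $s\in U_s$ and $o\notin U_s$, so $v_s^\top o<v_s^\top s$.

**Part 1: Normalization.** The convex set
$$\mathcal K=\{\theta\in\hat\Theta:\ v_s^\top\theta\le v_s^\top s\ \ \forall s\in S\}$$
contains all points of $\hat\Theta$ near $o$, and thus has nonempty interior. The properties above are affinely invariant. We may therefore place $\mathcal K$ between the balls of radii 1 and $p$, and normalize $\|v_s\|_2=1$. Then $v_s^\top s\ge1$. Since $0\in\hat\Theta$, we also have $(1-\tau_s)s\in U_s$. Hence
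$$U_s\supseteq\{\theta:\ v_s^\top(s-\theta)\le\tau_s\}.$$

For each $s$, move from $o$ towards $s$ until one of the inequalities $v_i^\top\theta\le v_i^\top i$, $i\in S$, first becomes an equality. This happens at $s$ at the latest. Call the point reached $k_s\in\mathcal K$, and put $(n_s,\psi_s,Y_s)=(v_i,\tau_i,U_i)$. Then $k_s$ maximizes $n_s^\top\theta$ over $\mathcal K$, and
$$Y_s\supseteq\{\theta:n_s^\top(k_s-\theta)\le\psi_s\},\qquad\mu(Y_s)<c_p\psi_s^a.$$

**Part 2: Covering.** Choose $t_s\ge1$ so that $y_s=k_s+t_sn_s$ has Euclidean norm $p+1$. The maximizing properties of $k_s$ and $k_{s'}$ give
$$(y_s-y_{s'})^\top(k_s-k_{s'})\ge\|k_s-k_{s'}\|_2^2+n_s^\top(k_s-k_{s'}).$$
Therefore $n_s^\top(k_s-k_{s'})\le\|y_s-y_{s'}\|_2^2/4$. If $\|y_s-y_{s'}\|_2\le2\sqrt{\psi_s}$, it follows that $k_{s'}\in Y_s$. Then also $s'\in Y_s$, because $k_{s'}$ lies between $o\notin Y_s$ and $s'$.

Select a remaining $s$ with the largest $\psi_s$, discard all $s'$ with $\|y_s-y_{s'}\|_2\le2\sqrt{\psi_s}$, and repeat. The selected half-spaces $Y_s$ cover $S$. The balls of radii $\sqrt{\psi_s}$ about the selected points $y_s$ are disjoint. Summing over the selection gives the contradiction
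$$1\le\sum\mu(Y_s)<\sum c_p\psi_s^a\le1.\qquad∎$$

### C. Proof of Proposition 1

Every $x\in\mathcal X$ has an admissible input. Such an input satisfies the constraints and keeps the state in $\mathcal X$, since $\theta^*\in\hat\Theta$. Resets also stay in $\mathcal X$, since $x_s\in\Omega$. It remains to prove (4).

We repeatedly use that a convex function $F$ on $\mathcal X$ satisfies
$$F((1-\tau)y+\tau y')\le F(y)+\tau\operatorname{osc}F\qquad(y,y'\in\mathcal X,\ 0\le\tau\le1).\tag{11}$$
For $\theta\in\hat\Theta$, define the exact values on $\mathcal X$ by $V_0^\theta=0$ and
$$V_{k+1}^\theta(x)=\min_{u:\,(x,u)\in\hat{\mathcal Z}}\Big[\ell(x,u)+\max_{d\in\mathbb D}V_k^\theta(f_\theta(x,u)+d)\Big].\tag{12}$$
By induction, they are bounded, convex, lower semicontinuous and nondecreasing in $k$. We omit $\theta$ when it is fixed.

**Part 1: Oscillation.** We show that, uniformly in $k$ and $\theta$,
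$$\operatorname{osc}V_k\le\omega:=C\ln(1/\varepsilon).\tag{13}$$

Let $D$ be the diameter of $\mathcal Z$, and let $V_k$ attain its minimum $m_k$ at $x^\circ$. Suppose that every point of a set $\Omega'\subseteq\mathcal X$ has an admissible input of cost at most $\bar\ell$ whose successors $y$ satisfy $y\oplus r\mathbb B\subseteq\Omega'$, where $r>0$. Then $y'=y+(r/D)(y-x^\circ)$ lies in $\Omega'$, and $y=(Dy'+rx^\circ)/(D+r)$. By convexity and $V_k\le V_{k+1}$, the number $A=\sup_{\Omega'}V_{k+1}-m_k$ satisfies $A\le\bar\ell+AD/(D+r)$. Thus
$$\sup_{\Omega'}V_{k+1}-m_k\le\bar\ell\,(1+D/r).\tag{14}$$
By (1), (2) and $3L\varepsilon\le\sigma$,
$$\mathcal Z(\Omega,\Theta_0,\sigma)\subseteq\mathcal Z(\Omega,\hat\Theta,\sigma/2)\subseteq\hat{\mathcal Z}.$$
So (14) applies to $\Omega$ with $\bar\ell=1$ and $r=\sigma/2$.

Next we steer from $\mathcal X$ to $\Omega$. Let $\mathcal X_\lambda=(1-\lambda)\mathcal X\oplus\lambda\Omega$. Any admissible successor $y$ satisfies $y+(L\varepsilon/D)(y-x_s)\in\mathcal X$. It therefore lies in $\mathcal X_\lambda$ for $\lambda=L\varepsilon/(D+L\varepsilon)$.

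From a point of $\mathcal X_\lambda$, use the convex combination of an admissible input for its first component and an input from $\mathcal Z(\Omega,\hat\Theta,\sigma/2)$ for its second. Each successor has the form $y=(1-\lambda)y_1+\lambda y_2$, with $y_1\in\mathcal X$ and $y_2\oplus(\sigma/2)\mathbb B\subseteq\Omega$. For $\lambda'=\min\{1,(1+\sigma/(2D))\lambda\}$,
$$y=(1-\lambda')y_1+\lambda'\big[y_2+(1-\lambda/\lambda')(y_1-y_2)\big]\in\mathcal X_{\lambda'}.$$
Hence $\Omega$ is reached in $k_0\le C\ln(1/\varepsilon)$ steps. It follows that $V_k\le V_{k+k_0}\le k_0+\sup_\Omega V_k$, which with (14) proves (13).

**Part 2: Sampling error.** We claim that
$$V_k\le W_k\le V_k+k\varepsilon\omega.\tag{15}$$
The lower bound follows by induction from $Q_k\ge W_k$, which is Jensen's inequality. For the upper bound, a successor $y$ in (3) is a convex combination of samples within distance $L\varepsilon^2$. These samples lie in $(1-\varepsilon)y\oplus\varepsilon\mathcal X$. The induction hypothesis and (11) give $Q_k(y)\le V_k(y)+(k+1)\varepsilon\omega$, which proves the claim. Since $N\varepsilon\le2$, we obtain $\operatorname{osc}W_k\le3\omega$ for $k\le N$.

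**Part 3: Cost of a block.** Suppose that block $i$ uses the model $\theta$, and let $\tau_i=\tau(\theta)$. Choose $\theta''\in\hat\Theta$ with $(1-\tau_i)\theta+\tau_i\theta''\in\Delta$. At step $k$ of the block, some $d'\in\mathbb D$ then satisfies
$$x_{k+1}=(1-\tau_i)y+\tau_iy'',\qquad y=f_\theta(x_k,u_k)+d',\quad y''=f_{\theta''}(x_k,u_k)+d'.$$
Both $y$ and $y''$ lie in $\mathcal X$, by admissibility. From (11) and (3),
$$W_{N-k-1}(x_{k+1})\le Q_{N-k-1}(y)+3\omega\tau_i\le W_{N-k}(x_k)-\ell(x_k,u_k)+3\omega\tau_i.$$
Sum over $k$. Either the block starts at $x_s$, or $1/N\le\varepsilon$ and we use $\operatorname{osc}W_N\le3\omega$. In both cases,
$$a_i\le g(\theta)+3\omega(\tau_i+\varepsilon).\tag{16}$$

**Part 4: A good candidate survives.** Let $\theta^\circ\in\mathcal G$ be within distance $\varepsilon^2$ of $\theta^*$. Since $\theta^*\oplus\varepsilon\mathbb B\subseteq\hat\Theta$,
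$$\theta^*\in(1-\varepsilon)\theta^\circ\oplus\varepsilon\hat\Theta,\qquad\theta^\circ\in(1-\varepsilon)\theta^*\oplus\varepsilon\hat\Theta.$$
By the first inclusion, $\theta^\circ$ is never deleted. By the second, its successors lie in $(1-\varepsilon)y\oplus\varepsilon\mathcal X$, where $y$ is the corresponding successor for $\theta^*$. Induction with (11) gives $V_k^{\theta^\circ}\le V_k^{\theta^*}+k\varepsilon\omega$. With (15),
$$g^\circ:=g(\theta^\circ)\le V_N^{\theta^*}(x_s)/N+2\varepsilon\omega.\tag{17}$$

**Part 5: Comparison with the benchmark.** Let $0\le r\le\sigma$ and $\alpha=r/\sigma$. Take any $\Theta$-safe controller. Take also a feedback that starts at $x_s$ and keeps its state-input pair in $\mathcal Z(\Omega,\Theta_0,\sigma)$.

A controller that knows $\theta^*$ can reconstruct past disturbances, simulate both closed loops, and combine their initial states and inputs with weights $1-\alpha$ and $\alpha$. By linearity, its trajectory is the same combination. The set $\mathcal Y=(1-\alpha)\mathcal C(\Theta,0)\oplus\alpha\Omega$ is $(\Theta,r)$-invariant, and the combined pairs lie in $\mathcal Z(\mathcal Y,\Theta,r)$. By convexity of $\ell$, this proves:

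> **(M)** Every $\Theta$-safe controller can be modified to stay in $\mathcal Z(\mathcal C(\Theta,r),\Theta,r)$, at an additional cost of at most $r/\sigma$ per step. If it starts at $x_s$, so does the modified controller.

For $r=3L\varepsilon$, the modified controller is admissible by (1) and (2). Disturbances that attain the maxima in (12) force any admissible controller to pay at least $V_N^{\theta^*}(x)$ in $N$ steps from $x$. Applying this once, or to consecutive blocks, yields
$$\frac{V_N^{\theta^*}(x_s)}N\le\frac{J_N^\star(\Theta)}N+\frac{3L\varepsilon}\sigma,\qquad\frac{V_N^{\theta^*}(x_s)-\omega}N\le\ell^\star(\Theta)+\frac{3L\varepsilon}\sigma.$$
With (17), both types of duration give
$$g^\circ\le a^\star+C\varepsilon\ln(1/\varepsilon).\tag{18}$$

**Part 6: Cost of a phase.** Suppose that the model $\theta$ of block $i$ has $\tau_i>2\varepsilon$. Then $(1-\tau_i/2)\theta\oplus(\tau_i/2)\hat\Theta$ is disjoint from $\{\theta':\tau(\theta')\le\varepsilon\}$. Indeed, a common point would give
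$$\tau_i\le1-(1-\varepsilon)(1-\tau_i/2)\le\varepsilon+\tau_i/2<\tau_i.$$
Separate these two compact convex sets strictly. By Lemma 1, the deletion step multiplies $|S|$ by at most $1-c_p(\tau_i/2)^b$.

The set $S$ is nonempty before the last block of the phase. Summing over the blocks of the phase with $\tau_i>2\varepsilon$ therefore gives
$$\sum(\tau_i/2)^b\le1+c_p^{-1}\ln|\mathcal G|\le C\ln(1/\varepsilon),$$
where $\mathcal G$ is the initial grid. For these blocks, $\tau_i/2\le\varepsilon^{1-b}(\tau_i/2)^b$. Hence $3\omega\sum\tau_i\le\kappa M$ for a constant $\kappa$ of the same kind as $C$.

Put $e_i=a_i-g^\circ-9\omega\varepsilon$ and $\Gamma=g^\circ-\gamma$. By (16), the first $I'$ blocks of a phase satisfy
$$\sum e_i\le I'(\delta-\Gamma)+\kappa M.\tag{19}$$

**Part 7: Summing the phases.** Since $\theta^\circ$ survives, an exhausted phase has $\delta<\Gamma\le1$. As $\delta$ is a power of two, we always have $\Gamma\ge0$ and $\delta\le1$. In particular, exhausted phases never outnumber completed ones. By (19):

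- an exhausted phase contributes at most $\kappa M$;
- a completed phase contributes at most $M(1+\kappa-\Gamma/\delta)$;
- a final, interrupted phase contributes at most $M(1+\kappa)$.

With $\kappa'=1+2\kappa$, it follows that
$$\sum_{i=1}^Ie_i\le\kappa'M+M\sum_{\text{completed}}(\kappa'-\Gamma/\delta).$$

Only phases with $\Gamma<\kappa'\delta$ give positive terms. Between two completed phases with the same $\delta$, there is an exhausted phase with step $\delta/2$, and it lowers $\Gamma$ by $\delta/2$. Each value of $\delta$ thus gives at most $2\kappa'+1$ positive terms, each at most $\kappa'$.

A completed phase has $M/\delta\le\lceil\varepsilon^{-b}\rceil$, so at most $C\ln(1/\varepsilon)$ values of $\delta$ occur. Therefore $\sum_{i\le I}e_i\le CM\ln(1/\varepsilon)$. Together with (18) and $I\le2\varepsilon^{-b}$, this proves (4). ∎

### D. Proof of Theorems 1 and 2

**Part 1: Feasibility.** The first epoch starts at $x_s\in\Omega\subseteq\mathcal X$. The hypercubes are nested and $3\varepsilon_{j+1}\le2\varepsilon_j$. By (2), the terminal set of each epoch is therefore contained in that of the next. Proposition 1 applies to all epochs by induction.

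**Part 2: Rates.** For infinite duration, epoch $j$ lasts at least $\varepsilon_j^{-b-1}$ steps. Every epoch begun before time $T$ thus has $1/\varepsilon_j\le CT^{1/(b+1)}$. By (4) and $N\le2/\varepsilon_j$, its finished blocks contribute at most $C\varepsilon_j^{-b}\ln^3(1/\varepsilon_j)$ to the left side of (5). An unfinished block contributes at most $2/\varepsilon_j$. Summing the geometric series proves (5), since $b/(b+1)=1-2/(q+1)$.

For fixed duration, the first $H$ iterations meet at most $C\ln H$ epochs, each with $1/\varepsilon_j\le CH^{1/b}$. Each contributes at most $CH^{1-1/b}\ln^3H$, which proves (7).

**Part 3: Limits.** Fix $0<\eta\le\sigma/L$. Eventually every frozen hypercube $\Theta$ lies in $\Theta_\infty\oplus\eta\mathbb B$. Apply (M) to $\Theta_\infty$ with $r=L\eta$. By (1), the modified controller is $\Theta$-safe. Hence
$$\ell^\star(\Theta)\le\ell^\star(\Theta_\infty)+L\eta/\sigma,\qquad J_N^\star(\Theta)\le J_N^\star(\Theta_\infty)+NL\eta/\sigma.$$
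Divide (5) by $T$ and (7) by $H$, take upper limits, and let $\eta\to0$. ∎

### E. Proof of Proposition 2

**Part (a).** Started at the origin, the feedback $Kx$ is $\Theta_0$-safe and stays in $s_{\rm st}\mathcal P$. This gives the first inequality. The monotonicity of the worst-case stage cost in [1, Sec. III-C] gives $\ell(x,Kx)\le L_{\rm cost}s_{\rm st}$ on that set, which is the second.

**Part (b).** In [1], the origin is interior to $\mathcal Z$. Fix $s_0>0$ with $(x,Kx)\in\mathcal Z$ on $s_0\mathcal P$. Let $\nu\in(0,s_0)$ be small, and suppose $\bar d\le\bar d_0:=(1-\rho)\nu/2$. The constants $C_1,C_2,C_3$ below do not depend on $\nu$, $k$, $\mathbb D$ or $\theta^*$.

Let $U_k$ be the values (12) for $\theta^*$, with $\hat{\mathcal Z}$ replaced by $\mathcal Z(\mathcal C(\{\theta^*\},0),\{\theta^*\},0)$. Put $m_k=\min U_k$ and $E_k=U_{k+1}-m_k$. Maximizing disturbances on consecutive blocks show that $m_k\le k\,\ell^\star(\{\theta^*\})$.

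For $\nu\le s\le s_0$, the feedback $Kx$ maps $s\mathcal P$ into $\frac{1+\rho}2s\mathcal P$ at a cost of order $s^2$. The argument for (14), with $r$ proportional to $s$, gives
$$E_k\le C_1s\quad\text{on }s\mathcal P.$$
In particular, $m_k-m_{k-1}\le E_{k-1}(0)\le C_1\nu$. An optimal input with $k+1$ steps remaining satisfies $\ell+U_k(x^+)\le U_{k+1}(x)$. Therefore $\ell\le E_k(x)$ and, for $k\ge1$,
$$E_{k-1}(x^+)\le E_k(x)-\ell+C_1\nu.$$

So $E$ can increase along an optimal trajectory only if $\ell<C_1\nu$. In that case $x\in C_2\sqrt\nu\,\mathcal P$, and for small $\nu$ the new value is at most $C_3\sqrt\nu$. Every optimal trajectory from $\nu\mathcal P$ thus has $\ell\le C_3\sqrt\nu$ throughout. For small $\nu$, all such pairs lie in $\mathcal Z(s_0\mathcal P,\Theta_0,0)$. Note that $s_0\mathcal P\subseteq\mathcal C(\Theta_0,0)$.

Alternate the optimal $(k+1)$-step policy with $k_1$ steps of $Kx$, where $k_1$ is independent of $k$ and suffices to return from $s_0\mathcal P$ to $\nu\mathcal P$. This controller is $\Theta_0$-safe, so
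$$\ell^\star(\Theta_0)\le\frac{m_k+C_1\nu+k_1}{k+1+k_1}.$$
Letting $k\to\infty$ gives $\ell^\star(\Theta_0)\le\ell^\star(\{\theta^*\})$. The reverse inequality holds by definition. ∎

### F. Proof of Theorem 3

We first prescribe the observed states, and then find a unit vector $\theta^*$ consistent with them. Since the controller is deterministic, this defines a valid closed-loop run. The constants $C_p$ depend only on $p$.

**Part (a).** Fix $0<e\le3/8$. Answer an input $u$ with $r=\|u\|_2\le2$ by
$$x^+=3-(1-e)r.\tag{20}$$
For a unit vector $\theta$, the required disturbance is $x^++\theta^\top u\ge3-2r\ge-1$. It exceeds 3 only if $\theta^\top u>(1-e)r$. Each step thus excludes at most a spherical cap of Euclidean radius $\sqrt{2e}$, which is a fraction at most $C_pe^{(p-1)/2}$ of the sphere.

For $e=c'(NH)^{-2/(p-1)}$ with small $c'$, some unit vector $\theta^*$ survives all steps. Minimizing over $r$ shows that
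$$(x^+)^2+2r^2\ge\frac{18}{2+(1-e)^2}\ge\frac{18}{3-e}\ge6+2e.$$
Hence $J^h\ge(N-1)(6+2e)$ in every iteration, and (9) proves the claim.

**Part (b).** Extend (8) by states $\xi,\zeta\in\mathbb R^p$, initially zero, with
$$\xi^+=u,\qquad\zeta^+=u-\xi+w,\qquad w\in\mathbb B.$$
Impose $\|\xi\|\le3$ and $\|\zeta\|\le7$, and use the cost $x^2+\|\xi\|_2^2+\|\zeta\|_2^2+\|u\|_2^2$. Assumptions 1 and 2 hold with $\sigma=1$. For a unit vector $\theta^*$, the input $u\equiv\theta^*$ shows that $\ell^\star(\Theta_0)\le6+p$.

Choose $w_t\in\{-1,1\}^p$ with the signs of $u_t-\xi_t$. Let $\Lambda_t=\sum_{i\le t}\|u_i-u_{i-1}\|_2$, where $u_{-1}=0$. The cost of the first $T$ steps is then at least
$$\sum_{t=0}^{T-2}\big(x_{t+1}^2+2\|u_t\|_2^2+p\big)+2\Lambda_{T-2}.\tag{21}$$

As long as $t\le T-2$ and $\Lambda_t\le Te$, answer by (20) if $r\ge1/2$, and by $x^+=3-r$ otherwise. The second answer excludes no unit vector. By Part (a) and (10), both answers give $(x^+)^2+2r^2\ge6+2e$.

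The inputs of this first stage lie on a path of length at most $Te$. They split into at most $1+T\sqrt e$ groups of Euclidean diameter at most $\sqrt e$. Within a group, the directions of inputs with $r\ge1/2$ differ by at most $2\sqrt e$, so their caps lie in one cap of radius $4\sqrt e$. The excluded fraction of the sphere is therefore at most
$$C_p(1+T\sqrt e)\,e^{(p-1)/2},$$
which is less than 1 for $e=cT^{-2/p}$ with small $c$.

When the first stage ends, fix a surviving $\theta^*$ and use $d=3$ from then on. By (10), each later step has $(x^+)^2+2r^2\ge6$. Either the first stage lasts all $T-1$ steps, or $\Lambda_{T-2}>Te$. In both cases (21) is at least $(T-1)(6+p)+Te$, which proves the claim. ∎

## REFERENCES

[1] H. Petrenz, J. Köhler, and F. Borrelli, "Robust MPC for uncertain linear systems – Combining model adaptation and iterative learning," arXiv:2504.11261, 2025.

[2] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, 2019.

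[3] J. Köhler, E. Andina, R. Soloperto, M. A. Müller, and F. Allgöwer, "Linear robust adaptive model predictive control: Computational complexity and conservatism," *IEEE Conference on Decision and Control*, 2019.

[4] A. Dey and S. Bhasin, "Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain," arXiv:2603.15912, 2026.

[5] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[6] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks: A computationally efficient approach for linear system," arXiv:1702.07064, 2017.

[7] U. Rosolia, X. Zhang, and F. Borrelli, "Robust learning model predictive control for linear systems performing iterative tasks," arXiv:1911.09234, 2019.

[8] R. Zuliani, E. C. Balta, A. Rupenyan, and J. Lygeros, "Iterative learning predictive control for constrained uncertain systems," arXiv:2503.19446, 2025.

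[9] V. F. Sokolov, "Adaptive suboptimal control in the case of constrained noise," *Automation and Remote Control*, vol. 46, pp. 1131–1139, 1985.

[10] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

[11] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[12] V. Kosoy, "Imprecise multi-armed bandits," arXiv:2405.05673, 2024.

[13] F. Blanchini, "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions," *IEEE Transactions on Automatic Control*, 1994.

[14] A. Basu and T. Oertel, "Centerpoints: A link between optimization and convex geometry," *SIAM Journal on Optimization*, 2017.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, 1974.

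[16] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," *IEEE Symposium on Foundations of Computer Science*, 2003.

[17] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.
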